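\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Jac}{Jac}
\DeclareMathOperator{\pred}{pred}
\DeclareMathOperator{\sgn}{sgn}

\title{Convex Calibration Dimension for Monotone Functions\\ of the Jaccard Measure: A Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many per-instance scores for set prediction are nondecreasing functions of
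intersection over union (IoU). Examples include the Dice or $F_1$ score,
subset accuracy, average recall, and the success criterion
$\mathrm{IoU}\ge1/2$. Write such a score as $\varphi(F_1)$, with $\varphi$
nondecreasing and continuous at zero. Let $D(s,\alpha)$ be the least
prediction dimension of a convex surrogate with regret floor $\alpha$ on $s$
labels. For every such $\varphi$, we determine whether this dimension is
polynomial, in each of three regimes.

The exact dimension $D(s,0)$ is polynomial in $s$ if and only if $\varphi$ is
a polynomial. The dimension $D(s,\alpha)$ is polynomial in $s$ and $1/\alpha$
if and only if $\varphi$ is analytic on $[0,1)$ and satisfies an explicit
growth condition at $1$. It is polynomial in $s$ for every fixed $\alpha>0$
if and only if $\varphi$ is continuous on $[0,1)$, and it is then $O(s)$. In
particular, every convex surrogate for thresholded IoU needs dimension
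$s^{\Omega(\log s/\log\log s)}$ at a small constant regret floor, and
dimension $2^{\Omega(s)}$ at a floor of order $s^{-1/2}$. The lower bounds
allow arbitrary convex surrogates and links. They rest on an inequality that
bounds high-order finite differences of $\varphi$ by the dimension and floor
of any surrogate.
\end{abstract}

\section{Introduction}

A multi-label classifier or a binary segmenter returns a subset of $s$ labels
and is scored by the overlap of that subset with the true one. Many scores
agree on which of two predictions is closer to a given truth, and differ in
how much they pay for a given overlap. The Jaccard score pays the
intersection over union itself. The $F_1$ score pays $2\Jac/(1+\Jac)$.
Localization benchmarks often pay one if the overlap reaches a threshold and
zero otherwise \citep{everingham2010,hu2016}. Averaging that threshold over
$[1/2,1]$ gives average recall \citep{hosang2016}. We consider all these
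scores in their per-instance form, averaged under an arbitrary conditional
distribution of the true set.

The choice of payment has a large effect on surrogate design. An exactly
calibrated convex surrogate needs $\Theta(s^2)$ coordinates for $F_1$
\citep{zhang2026f1} and $\Theta(2^s)$ for Jaccard \citep{zhang2026jaccard}.
The latter paper also shows that a regret floor $\alpha$ brings the Jaccard
dimension down to $O(s/\alpha^2)$, and asks for lower bounds in the
approximate setting. Its arguments use identities special to Jaccard. They
leave open which property of a score makes low dimension possible, and
whether a positive floor always removes the exponential cost.

We answer both questions for every score $\varphi(F_1)$ with $\varphi$
nondecreasing and continuous at zero. There are three results.

First, exact calibration is possible in polynomial dimension if and only if
$\varphi$ is a polynomial. For every other $\varphi$ the dimension is
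exponential for infinitely many $s$ (Theorem~\ref{thm:exact}).

Second, dimension polynomial in both $s$ and $1/\alpha$ is possible if and
only if $\varphi$ is smooth on $[0,1)$ and, for some $K\ge1$,
\begin{equation}\label{eq:tempered}
  |\varphi^{(k)}(t)|\le k!\left(\frac{K}{1-t}\right)^{k+K}
  \qquad\text{for all }k\ge0\text{ and }0\le t<1
\end{equation}
(Theorem~\ref{thm:analytic}). We call such a function \emph{tempered
analytic}. Every function analytic on $[0,1]$ qualifies, and one point of
$[0,1)$ at which analyticity fails is disqualifying.

Third, every fixed positive floor is attainable in polynomial dimension if
and only if $\varphi$ is continuous on $[0,1)$. The dimension is then linear
in $s$, while a jump forces dimension $s^{\Omega(\log s/\log\log s)}$ at a
constant floor (Theorem~\ref{thm:continuous}).

The following table records whether polynomial dimension is possible for
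five common scores.

\begin{center}
\begin{tabular}{lccc}
\toprule
Score & Exact & Polynomial in $s$ and $1/\alpha$ & Every fixed $\alpha>0$\\
\midrule
$F_1$ & yes & yes & yes\\
$\Jac$ & no & yes & yes\\
Subset accuracy $\one\{\Jac=1\}$ & no & yes & yes\\
Average recall $(2\Jac-1)_+$ & no & no & yes\\
Thresholded IoU $\one\{\Jac\ge1/2\}$ & no & no & no\\
\bottomrule
\end{tabular}
\end{center}

The positive results for $\alpha>0$ use a square loss on concatenated
MinHashes. Within this family of scores, therefore, that one construction
attains polynomial dimension in either approximate regime whenever any
convex surrogate does.

Most of the work is in the lower bounds. A surrogate need not estimate the
scores of all reports, so a lower bound on the rank or approximate rank of
the score matrix is not enough. We need a distribution with exponentially
many Bayes-optimal reports, and we need it for an arbitrary monotone
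$\varphi$, which may be convex, concave or singular. We construct one by
smoothing $\varphi$ with random outcome sizes and then applying a separation
argument in the plane.

\section{Setup and calibration background}

Outcomes $A$ and reports $B$ range over $\cY=2^{[s]}$. Put
\[
  F(A,B)=\frac{2|A\cap B|}{|A|+|B|},
  \qquad
  \Jac(A,B)=\frac{|A\cap B|}{|A\cup B|},
\]
with both equal to one when $A=B=\varnothing$. A \emph{profile} is a
nondecreasing function $\varphi:[0,1]\to[0,1]$ that is continuous at $0$. Its
score is
\[
  S(A,B)=\varphi(F(A,B))=\widetilde\varphi(\Jac(A,B)),
  \qquad
  \widetilde\varphi(J)=\varphi\!\left(\frac{2J}{1+J}\right).
\]
Continuity at $0$ excludes degenerate payments such as $\one\{t>0\}$, for
which the report $[s]$ is optimal against every nonempty outcome. Constants,
including those in asymptotic notation, may depend on $\varphi$.

The regret of $B$ under a distribution $p$ on $\cY$ is
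\[
  r(p,B)=\max_{B'\in\cY}\E_pS(A,B')-\E_pS(A,B).
\]
A $d$-dimensional convex surrogate consists of a nonempty convex set
$\mathcal C\subseteq\R^d$, convex functions $\psi_A:\mathcal C\to\R_+$ for
$A\in\cY$, and an arbitrary link $\pred:\mathcal C\to\cY$. It is
\emph{$\alpha$-calibrated} if, for every $p$,
\begin{equation}\label{eq:calibrated}
  \inf_{u:\ r(p,\pred(u))>\alpha}\E_p\psi_A(u)
  >\inf_{u\in\mathcal C}\E_p\psi_A(u).
\end{equation}
Let $D(s,\alpha)$ be the least such $d$. Then $D(s,0)$ is the convex
calibration dimension of the loss $1-S$ \citep{ramaswamy2016}. The
$\alpha$-approximate consistency of \citet{zhang2026jaccard}
implies~\eqref{eq:calibrated}, as one sees from a one-point instance space.
Our lower bounds therefore apply to that notion as well.

The function $D$ is nonincreasing in $\alpha$. It is also nondecreasing in
$s$. Indeed, a surrogate for more labels can be restricted to outcomes in
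$2^{[s]}$, and intersecting its reports with $[s]$ never lowers their scores.

We use two general facts. The first is that $D(s,0)$ is at most the affine
dimension of the loss columns \citep[Theorem~12]{ramaswamy2016}, and hence at
most the rank of $S$. The second is the conjugate sum formula
\citep[Theorem~16.4]{rockafellar1970}. If $f_1,\ldots,f_m$ are proper convex
functions on $\R^d$ whose domains share a relative interior point, then
\begin{equation}\label{eq:fenchel}
  \inf_u\sum_if_i(u)
  =\max_{y_1+\cdots+y_m=0}\ \sum_i\inf_u\bigl(f_i(u)-\langle y_i,u\rangle\bigr).
\end{equation}

\section{Related work}

\paragraph{Surrogates for overlap scores.}
Quadratic-dimensional calibrated surrogates for $F_1$ are due to
\citet{nowak2019} and \citet{zhang2020}. The closest results to ours are the
two papers of \citet{zhang2026f1,zhang2026jaccard}, which treat the profiles
$t$ and $t/(2-t)$. We take from them the division of labels into a core and
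an optional part. Our upper bounds extend the signed MinHash surrogate of
the second paper, which builds on \citet{broder1997}. Concatenating and
mixing hashes to realize power series of a similarity is standard; see
\citet{chierichetti2015}.

\paragraph{Prediction dimension.}
\citet{ramaswamy2016} and \citet{finocchiaro2021} derive lower bounds from
the fact that a surrogate optimum stays optimal on a flat of distributions
of codimension at most $d$. Lemma~\ref{lem:correlation} starts from the same
fact and makes it quantitative at positive regret. \citet{struminsky2018}
analyze inconsistent quadratic surrogates, and \citet{nueve2024} trade
dimension against consistency for the mode. We know of no published
superpolynomial lower bound for an overlap score that holds at constant
regret for all convex surrogates.

\paragraph{Entrywise functions and rank.}
Polynomials are known to be the entrywise maps that preserve low rank, in
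several precise senses \citep{guillot2017,alman2020}. The latter paper
recovers finite differences from characters of the hypercube, as we do.
Suitable analytic functions generate matrices of low approximate rank
\citep{udell2019,budzinskiy2024}, and approximate rank is tied to polynomial
approximation in communication complexity \citep{razborov2003,sherstov2011}.
These results concern the whole matrix and do not by themselves constrain a
convex surrogate. Our passage from approximation to analyticity follows the
dyadic argument behind Bernstein's inverse theorems \citep{devore1993}.

\paragraph{Statistical queries.}
Correlation with many orthogonal parities is a standard source of
statistical-query lower bounds \citep{blum1994}. For jumps we use the
observation of \citet{aspnes1994} that the sign of a polynomial of degree
$O(\sqrt n)$ can agree with parity on most inputs. We then linearize the
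polynomial by a monomial lift, as \citet{diakonikolas2022} do in their lower
bound for halfspaces.

\section{A finite-difference inequality for convex surrogates}

A distribution $p_0$ \emph{isolates} a family $\cB\subseteq\cY$ \emph{with
gap} $g\in(0,1]$ if $r(p_0,B)=0$ for $B\in\cB$ and $r(p_0,B)\ge g$ for all
other reports. The first lemma says that the score functions of an isolated
family cannot correlate with many orthogonal signs.

\begin{lemma}[Correlation bound]\label{lem:correlation}
Suppose some distribution isolates $\cB$ with gap $g$. Let $A_\omega$ be a
random outcome on a finite probability space $\Omega$ whose points have
positive mass. Suppose the means $\E S(A_\omega,B)$, $B\in\cB$, differ by at
most $\varepsilon$. Then, for $B_1,\ldots,B_M\in\cB$ and orthonormal functions
$\chi_1,\ldots,\chi_M:\Omega\to\{-1,1\}$,
\begin{equation}\label{eq:correlation}
  \frac1M\sum_{i=1}^M\bigl|\E[\chi_i(\omega)S(A_\omega,B_i)]\bigr|
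  \le\frac{2\alpha}g+\varepsilon+\frac{3(D(s,\alpha)+2)}{M^{1/3}}.
\end{equation}
If $\varepsilon=0$, the functions $\omega\mapsto S(A_\omega,B)$, $B\in\cB$,
span a space of dimension at most $D(s,0)+2$.
\end{lemma}

\noindent
Appendix~\ref{app:correlation} contains the proof.

A \emph{$(c,N)$-layout} partitions the labels into a core $T$ of size $c$, an
optional set $O$ of size $N$, and a pool $\Pi$ of size at least $3c$. Its
$k$th \emph{slice} is the family of reports
\[
  \cB_k=\{T\cup Y:Y\subseteq O,\ |Y|=k\}.
\]

\begin{proposition}[Isolating a slice]\label{prop:isolation}
Let $\varphi$ be nonconstant on $(0,1)$. There is a constant $C$ such that,
whenever $1\le n\le N\le c/C$, each of the following holds in a
$(c,N)$-layout with at most $Cc$ labels.
\begin{enumerate}
\item[(a)] Suppose $n\ge C\sqrt c$, or suppose $n\ge C$ and $\varphi$ is twice
continuously differentiable on $(0,1)$. Then some slice $\cB_k$ with
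$n/2\le k\le n$ can be isolated with gap $1/(Cc^2)$.
\item[(b)] Suppose $\varphi$ has a discontinuity in $(0,1)$. Then $\cB_n$ can
be isolated with gap $1/C$.
\end{enumerate}
\end{proposition}

\noindent\emph{Proof sketch.}
Every outcome contains the core and is padded to a random size with random
pool labels. An optimal report then contains the core and avoids the pool.
Its expected score is close to a smooth function of $k/c$, even when
$\varphi$ is not smooth. We seek a mixture of such outcome distributions for
which that function has zero slope and negative curvature. If none existed,
a separating line would impose incompatible monotonicity conditions on the
measure $d\varphi$. A small tilt of the mixture then selects one value of
$k$. In part~(b), two outcome sizes placed next to the jump enforce $k\le n$
and $k\ge n$. See Appendix~\ref{app:isolation} for the full argument.

\medskip
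For integers $n,Q\ge1$ and $0\le x\le Q-n$, define the normalized difference
\[
  \delta_Q^n\varphi(x)
  =2^{-n}\sum_{j=0}^n(-1)^j\binom nj\varphi\!\left(\frac{x+j}Q\right).
\]

\begin{theorem}[Finite-difference inequality]\label{thm:difference}
For every profile there is an integer $C\ge3$ with the following property.
Let $m\ge2$, $n$ and $Q\ge Cmn$ be integers. Suppose $n\ge C\sqrt Q\ge 1$, or
suppose $n\ge C$ and $\varphi$ is twice continuously differentiable on
$(0,1)$. Then, for all $\alpha\ge0$ and all integers $0\le x\le Q-2mn$,
\begin{equation}\label{eq:difference}
  |\delta_Q^n\varphi(x)|
  \le CQ^2\alpha+3\bigl(D(CQ,\alpha)+2\bigr)m^{-n/6}.
\end{equation}
If one of these differences is nonzero, then $D(CQ,0)+2\ge m^{n/2}$.
\end{theorem}

\noindent\emph{Proof sketch.}
Isolate a slice with $N=mn$. For a uniformly random $Z\subseteq O$, form an
outcome whose $F_1$ score against $T\cup Y$ is $(x+|Z\cap Y|)/Q$. The
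correlation of its $S$-score with $(-1)^{|Z\cap Y|}$ is a finite difference of
$\varphi$, so Lemma~\ref{lem:correlation} applies. The details are in
Appendix~\ref{app:difference}.

\section{Exact calibration and polynomial profiles}

\begin{theorem}[Exact calibration]\label{thm:exact}
If the profile $\varphi$ is a polynomial of degree $r$, then
$D(s,0)\le(s+1)^{r+1}$. Otherwise there is $b>0$ such that
$D(s,0)\ge2^{bs}$ for infinitely many $s$.
\end{theorem}

\noindent\emph{Proof sketch.}
The upper bound counts monomials. If the dimension is subexponential,
Theorem~\ref{thm:difference} makes differences of order $o(Q)$ vanish on
almost all of the grid of spacing $1/Q$. The resulting polynomials agree on
nested grids, so $\varphi$ is a polynomial on $[0,1)$. A jump at $1$ is
excluded by a rank argument. Appendix~\ref{app:exact} gives the details.

\begin{remark}[The Jaccard profile]
Every derivative of $t/(2-t)$ of positive order is positive on $[0,1]$, so
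none of its finite differences vanishes. Theorem~\ref{thm:difference} thus
gives $D(s,0)\ge2^{\Omega(s)}$ for all large $s$. The factorial witness of
\citet{zhang2026jaccard} gives the sharper bound $2^{s-1}$ for this profile.
\end{remark}

\section{Approximate calibration and regularity of the profile}

\subsection{A surrogate from concatenated MinHashes}

For a real polynomial $P$, let $\|P\|_1$ be the sum of the absolute values of
its coefficients.

\begin{lemma}[Polynomial MinHash surrogate]\label{lem:minhash}
Let $\alpha>0$, suppose $|P-\widetilde\varphi|\le\alpha/4$ on $[0,1-1/s]$, and
put $\Lambda=1+2\|P\|_1$. There is a square-loss surrogate of dimension
$\lceil70s\Lambda^2/\alpha^2\rceil$ such that, for all $p$ and $u$,
\begin{equation}\label{eq:transfer}
  r(p,\pred(u))\le\alpha+2\Lambda
  \Bigl(\E_p\psi_A(u)-\inf_v\E_p\psi_A(v)\Bigr)^{1/2}.
\end{equation}
In particular, it is $\alpha$-calibrated.
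\end{lemma}

\noindent
The proof is in Appendix~\ref{app:minhash}. By Jensen's inequality,
\eqref{eq:transfer} also holds for population regrets, so the surrogate is
$\alpha$-approximately consistent.

\subsection{Polynomial dependence on the floor}

\begin{theorem}[Analyticity criterion]\label{thm:analytic}
For a profile $\varphi$, the following are equivalent.
\begin{enumerate}
\item[(i)] There is $E$ such that $D(s,\alpha)\le(s/\alpha)^E$ for all
$s\ge2$ and $0<\alpha\le1$.
\item[(ii)] The profile is tempered analytic in the sense
of~\eqref{eq:tempered}.
\end{enumerate}
When they hold, Lemma~\ref{lem:minhash} applies with
$\Lambda\le(s/\alpha)^{O(1)}$.
\end{theorem}

\noindent\emph{Proof sketch.}
Assume~(i). In~\eqref{eq:difference}, take $\alpha$ exponentially small in
$n$ and take $m$ to be a large constant. The differences are then
exponentially small, and local interpolation polynomials converge on complex
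discs. This proves analyticity on $[0,1)$. The smooth case of
Theorem~\ref{thm:difference} is now available, and a second pass gives the
growth bound at $1$.

Assume~(ii). In the variable $z=-\log(1-J)$, the function
$\widetilde\varphi$ extends to a half-strip. Truncating a Laplace
representation of the Cauchy kernel gives an entire approximant. Its Taylor
polynomial in $J$ has a polynomially bounded coefficient sum. Both
directions are proved in Appendix~\ref{app:analytic}.

\medskip
Thus $\sqrt{\Jac}$ fails~(i), as does every infinitely differentiable but
nonanalytic smoothing of a threshold. Some singularities at perfect overlap
are harmless: both $1-\sqrt{1-t}$ and $\one\{t=1\}$
satisfy~\eqref{eq:tempered}. For average recall the failure can be
quantified.

\begin{corollary}[Average recall]\label{cor:recall}
For $S=(2\Jac-1)_+$ and all sufficiently small $\alpha>0$,
\[
  2^{\Omega(\alpha^{-2/7})}
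  \le\sup_{s\ge1}\frac{D(s,\alpha)}s
  \le2^{O(1/\alpha)}.
\]
\end{corollary}

\noindent
This is proved in Appendix~\ref{app:recall}.

\subsection{A fixed floor}

\begin{theorem}[Continuity criterion]\label{thm:continuous}
If the profile $\varphi$ is continuous on $[0,1)$, then for every $\alpha>0$
there is $C_\alpha$ with $D(s,\alpha)\le C_\alpha s$ for all $s$. Otherwise
there is $b>0$ such that, for all sufficiently large $s$,
\begin{equation}\label{eq:jump}
  D(s,b)\ge s^{\,b\log s/\log\log s}
  \qquad\text{and}\qquad
  D\bigl(s,b/\sqrt s\bigr)\ge2^{bs}.
\end{equation}
In particular, \eqref{eq:jump} holds for $S=\one\{\Jac\ge\tau\}$, for every
fixed $0<\tau<1$.
\end{theorem}

\noindent\emph{Proof sketch.}
The upper bound combines Lemma~\ref{lem:minhash} with the Weierstrass
theorem. At a jump, a slice can be isolated with constant gap, and a
difference of order $k$ centered at the jump has size $\Omega(k^{-1/2})$.
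This gives the second bound in~\eqref{eq:jump}. For the first, let the
optional labels represent monomials of degree $O(\sqrt n)$ in $n^2$
variables. Crossing the jump then computes the sign of a polynomial. We
obtain at least $n^n$ reports, each having constant correlation with its own
parity, on only $e^{O(\sqrt n\log n)}$ labels. The full proof is in
Appendix~\ref{app:continuous}.

\begin{remark}[Dimension and decoding]
The link in Lemma~\ref{lem:minhash} maximizes over $\cY$, and we make no claim
that it can be evaluated efficiently. The lower bounds use no complexity
assumption and hold for links of unlimited running time. They are worst-case
statements about the conditional distribution.
\end{remark}

\section{Conclusion}

For monotone functions of IoU, the three notions of a polynomial-dimensional
convex surrogate correspond to three classes of functions. Exact calibration
corresponds to polynomials in $F_1$, polynomial dependence on the floor to
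tempered analytic functions, and fixed floors to continuous functions. The
contrast between $F_1$ and Jaccard is one instance: $t/(2-t)$ is analytic and
is not a polynomial. Thresholded IoU lies outside all three classes, and a
small constant floor does not make its dimension polynomial.

Two rates remain open. We do not know whether thresholded IoU needs more
than quasi-polynomial dimension at a constant floor, and the exponents in
Corollary~\ref{cor:recall} do not match.

\appendix

\section{Proof of the correlation bound}\label{app:correlation}

\begin{proof}[Proof of Lemma~\ref{lem:correlation}]
Let $p_0$ isolate $\cB$. Put $\gamma=g/2$ and
$p=(1-\gamma)p_0+\gamma\,\mathrm{law}(A_\omega)$. Since
$(1-\gamma)g\ge\gamma$, under $p$ no report outside $\cB$ beats a report
inside it. Hence
\begin{equation}\label{eq:small-regret}
  r(p,B)\le\gamma\varepsilon\qquad(B\in\cB).
\end{equation}
Fix an $\alpha$-calibrated surrogate of dimension $d=D(s,\alpha)$.

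\paragraph{Step 1: one report serves a flat.}
Apply~\eqref{eq:fenchel} to the functions $p_A\psi_A$ with $p_A>0$, extended
by $+\infty$ outside $\mathcal C$. This gives vectors $v_A\in\R^d$ and real
numbers $c_A$ such that
\[
  \E_pv_A=0,\qquad
  e_A(u):=\psi_A(u)-\langle v_A,u\rangle-c_A\ge0,\qquad
  \inf_{u\in\mathcal C}\E_pe_A(u)=0.
\]
Take a sequence $(u_l)$ with $\E_pe_A(u_l)\to0$. Then $e_A(u_l)\to0$ for each
$A$ in the support of $p$. After passing to a subsequence, $\pred(u_l)$ is a
fixed report $B_0$.

Let $q$ be a distribution on the support of $p$ with $\E_qv_A=0$. Its
surrogate risk is $\E_qc_A+\E_qe_A(u)$, so $(u_l)$ is a minimizing sequence
for $q$ too. By~\eqref{eq:calibrated}, $r(q,B_0)\le\alpha$.

\paragraph{Step 2: approximation in $L_1$.}
Write $S_B=S(\cdot,B)$. On the support of $p$, let $V$ be the span of the
constant function, the $d$ coordinates of $A\mapsto v_A$, and $S_{B_0}$.
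Suppose $|w|\le1$ and $\E_p[wf]=0$ for all $f\in V$. Then $q=(1+w)p$ is a
distribution of the kind considered in Step~1. For every report $B$,
\[
  \E_p[wS_B]=\E_q[S_B-S_{B_0}]+\E_p[S_{B_0}-S_B]\le\alpha+r(p,B).
\]
By duality of $L_1$ and $L_\infty$, the $L_1(p)$ distance from $S_B$ to $V$ is
at most $\alpha+r(p,B)$.

Pull all functions back to $\Omega$ through $A_\omega$. Since
$p\ge\gamma\,\mathrm{law}(A_\omega)$, \eqref{eq:small-regret} shows that each
$S_B$, $B\in\cB$, lies within $\eta=\alpha/\gamma+\varepsilon$ of a common
subspace $V'\subseteq L_1(\Omega)$ of dimension $d'\le d+2$. Taking
$\alpha=\varepsilon=0$ proves the last assertion of the lemma.

\paragraph{Step 3: truncation and Bessel's inequality.}
Let $R_i$ be a best approximation to $S_{B_i}$ in $V'$. Comparison with the
zero function gives $\|R_i\|_{L_1}\le2$. By Auerbach's lemma, $V'$ has a basis
$f_1,\ldots,f_{d'}$ of unit vectors whose coordinate functionals have norm
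one. The coordinates of $R_i$ are thus at most $2$ in absolute value.

Let $\Omega'=\{\sum_j|f_j|\le M^{1/3}\}$. Its complement has probability at
most $d'M^{-1/3}$, and $\E[\one_{\Omega'}f_j^2]\le M^{1/3}$. By the
Cauchy--Schwarz and Bessel inequalities,
\[
  \frac1M\sum_i\bigl|\E[\chi_i\one_{\Omega'}f_j]\bigr|
  \le\bigl(M^{1/3}/M\bigr)^{1/2}=M^{-1/3}.
\]
Now write
$S_{B_i}=\one_{\Omega'}(S_{B_i}-R_i)+(1-\one_{\Omega'})S_{B_i}+\one_{\Omega'}R_i$.
The three terms contribute at most $\eta$, $d'M^{-1/3}$ and $2d'M^{-1/3}$ to
the left side of~\eqref{eq:correlation}.
\end{proof}

\section{Proof of the isolation proposition}\label{app:isolation}

Put $h(u)=\varphi(2/(1+u))$ for $1\le u\le\infty$, and $h(u)=\varphi(1)$ for
$u<1$. Then $h$ is nonincreasing, and for nonempty $A$,
\[
  S(A,B)=h(u(A,B)),\qquad u(A,B)=\frac{|A\cup B|}{|A\cap B|}.
\]

\subsection{Random padding}

Fix integers $L\ge U\ge3$ and a layout with $N\le c$ and $|\Pi|=Lc$. Order
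$\Pi$ uniformly at random. Given $Z\subseteq O$ and an integer
$a\in[c+N,Uc]$, the \emph{padded outcome} with parameters $(Z,a)$ consists of
$T$, $Z$, and the first $a-c-|Z|$ pool labels. It has size $a$. For a report
$B$, let $B^*=T\cup(B\cap O)$.

\begin{lemma}[Padding]\label{lem:padding}
Put $R=U+3$ and let $B\ne B^*$. There is a nonnegative integer random variable
$H$, determined by $B$ and the order of $\Pi$, such that
$\E H\le\sum_{i\ge1}i(eRU/L)^i$ and the following holds. For every padded
outcome $A$, with $x=|A\cap B^*|$ and $y=|A\cup B^*|$,
\[
  u(A,B)\ge\frac{y+1}x\quad\text{if }H=0,
  \qquad
  u(A,B)\ge\frac{y-RH}x\quad\text{if }H>0.
\]
\end{lemma}

\begin{proof}
We have $c\le x\le y\le(U+1)c$, so $(y+1)/x\le R-1$. Let $j=|B\cap\Pi|$. If
$j=0$, take $H=0$. In this case $B$ omits a core label, and
$u(A,B)\ge y/(x-1)\ge(y+1)/x$.

Let $j\ge1$, and let $H_0$ count the elements of $B$ among the first $Uc$ pool
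labels. Then
\[
  u(A,B)\ge\frac{y+j-H_0}{x+H_0}.
\]
Put $H=H_0\one\{RH_0\ge j\}$. If $H=0$, then $j-1-H_0\ge(R-1)H_0$, so the
fraction is at least $(y+1)/x$. If $H>0$, it is at least
$y/(x+H)\ge(y-RH)/x$. Finally, for $i\ge j/R$ a union bound gives
$\Pr(H_0\ge i)\le\binom ji(U/L)^i\le(eRU/L)^i$, which bounds $\E H$.
\end{proof}

For fixed $U$, a large constant $L$ makes $\E H$, and hence $\Pr(H>0)$, as
small as we wish, uniformly in $B$ and $c$.

\subsection{A mixture with negative curvature}

Let $\nu=-dh$ be the Stieltjes measure on $(1,\infty)$. It is finite and
nonzero. A \emph{type} is a pair $(\theta,w)$, where $\theta\in[0,1]$ and
$w\ge0$ is smooth with compact support in $(1,\infty)$. With
$W(u)=\int_{-\infty}^uw$, define, for $(\xi,\kappa)$ near $(0,0)$,
\[
  \Phi(\xi,\kappa)
  =\int w(u)\,h\!\left(\frac{u+\kappa-\xi}{1+\xi}\right)du
  =\mathrm{const}+\int W\bigl(v+\xi(v+1)-\kappa\bigr)\,d\nu(v).
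\]
The second form follows by substitution and integration by parts. It shows
that $\Phi$ is smooth near the origin. The \emph{curve} of the type is
$G(\kappa)=\Phi(\theta\kappa,\kappa)$. Writing $\ell(v)=\theta(v+1)-1$, we have
\begin{equation}\label{eq:jets}
  G'(0)=\int w\,\ell\,d\nu,\qquad G''(0)=\int w'\ell^2\,d\nu.
\end{equation}

Choose $1<v_1<v_2<\infty$ with $\eta:=h(v_1)-h(v_2)>0$, and a weight $w_0$
that is at least one on a neighborhood of $[v_1,v_2]$. Let $G_0$ and $G_1$ be
the curves of $(0,w_0)$ and $(1,w_0)$. By~\eqref{eq:jets},
$G_0'(0)<0<G_1'(0)$.

\begin{lemma}[Negative curvature]\label{lem:curvature}
Some finite positive combination $G_*$ of curves, in which $G_0$ has a
positive coefficient, satisfies $G_*'(0)=0$ and $G_*''(0)<0$.
\end{lemma}

\begin{proof}
We may ignore the requirement on $G_0$, since we can afterwards add a small
multiple of $G_1'(0)G_0-G_0'(0)G_1$. Suppose no combination has zero slope and
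negative curvature at $0$. If two curves satisfy $G_-'(0)<0<G_+'(0)$, then
considering $G_+/G_+'(0)-G_-/G_-'(0)$ gives
\[
  G_-''(0)/G_-'(0)\le G_+''(0)/G_+'(0).
\]
Choose a real $\lambda$ between the two sets of ratios. Then
$G''(0)\ge\lambda G'(0)$ for every curve, including those of slope zero. Thus
\begin{equation}\label{eq:separation}
  \int(w'\ell^2-\lambda w\ell)\,d\nu\ge0
  \qquad\text{for every type }(\theta,w).
\end{equation}

Recall that a measure $m$ on an open interval has a nonincreasing density if
$\int\bar w'\,dm\ge0$ for all nonnegative test functions $\bar w$. Take
$\theta=0$ and $w=e^{-\lambda v}\bar w$ in~\eqref{eq:separation}. The integrand
becomes $e^{-\lambda v}\bar w'$. So $\nu$ has a density $\rho$ for which
$e^{-\lambda v}\rho(v)$ is nonincreasing. As $\nu\ne0$, there is an interval
$(1,v_3)$ on which $\rho$ is locally bounded above and away from zero.

Pick $v_0\in(1,v_3)$ with $\zeta:=2+\lambda(1+v_0)\ne0$, and put
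$\theta=1/(1+v_0)$. Then $\ell(v)=\theta(v-v_0)$. Take
$w=|\ell|^{\lambda/\theta}\bar w$, with $\bar w$ supported on one side of
$v_0$. The integrand in~\eqref{eq:separation} becomes $|\ell|^\zeta\bar w'$.
Hence $|v-v_0|^\zeta\rho(v)$ is nonincreasing, up to a null set, on each side
of $v_0$.

If $\zeta>0$, this function is positive just to the right of $v_0$ and tends
to zero as $v\downarrow v_0$. If $\zeta<0$, it tends to infinity as
$v\uparrow v_0$. Each case contradicts monotonicity.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:isolation}(a)}

\begin{proof}
We use only the finitely many types in $G_*$ and the type $(1,w_0)$. Choose
an integer $U\ge3$ and a small $\sigma>0$ so that their weights are supported
in $[1+2\sigma,U]$. We shrink $\sigma$ as needed below, and take
$C\ge1/\sigma$, so that $N\le\sigma c$.

\paragraph{Step 1: realize the types.}
A type defines a finite measure on padded outcomes. Give the size $a$ weight
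$w(a/c)/c$. Independently, put each optional label in $Z$ with probability
$\theta$, and order the pool at random.

For a report $T\cup Y\in\cB_k$, the count $X=|Z\cap Y|$ is binomial with
parameters $(k,\theta)$, and $u(A,T\cup Y)=(a+k-X)/(c+X)$. Given $X$, the
weighted sum of scores over $a$ is a Riemann sum of mesh $1/c$ for
$\Phi(X/c,k/c)$. Its integrand has uniformly bounded variation, so its error
is $O(e_c)$ with $e_c=1/c$. If $\varphi$ is twice continuously differentiable
on $(0,1)$, the trapezoid rule permits $e_c=1/c^2$. Taylor expansion about
$\E X=\theta k$ now shows that the integrated score, which is the same for all
reports in $\cB_k$, equals
\begin{equation}\label{eq:riemann}
  G(k/c)+O(k/c^2+e_c)\qquad(0\le k\le N).
\end{equation}

For the type $(0,w_0)$ this score is
$f_0(k)=c^{-1}\sum_aw_0(a/c)\,h((a+k)/c)$. We use the same formula to define
$f_0(N+1)$. Telescoping across $[v_1,v_2]$ gives, for small $\sigma$,
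\begin{equation}\label{eq:decrement}
  f_0(k)-f_0(k+1)\ge\eta/c\qquad(0\le k\le N).
\end{equation}

\paragraph{Step 2: locate the best slice.}
Put $k_0=\lfloor3n/4\rfloor$, $\kappa_0=k_0/c$, and
\[
  \bar G=G_*-\frac{G_*'(\kappa_0)}{G_1'(\kappa_0)}\,G_1.
\]
For small $\sigma$, the added coefficient of $G_1$ is nonnegative and
$O(\sigma)$. Thus $\bar G''\le-2\mu$ on $[0,\sigma]$ for a constant $\mu>0$.
Since $\bar G'(\kappa_0)=0$,
\[
  \bar G(\kappa)\le\bar G(\kappa_0)-\mu(\kappa-\kappa_0)^2
  \qquad(0\le\kappa\le\sigma).
\]
Let $f(k)$ be the integrated score of $\cB_k$ under the combination of
measures corresponding to $\bar G$. Let $0\le\tau\le\varepsilon n/c$, where
$\varepsilon\le1$ is a constant to be chosen. If $k$ maximizes $f+\tau f_0$
over $\{0,\ldots,N\}$, comparison with $k_0$ and~\eqref{eq:riemann} give
\[
  \mu(k-k_0)^2\le C_0\bigl(k+n+c^2e_c+\varepsilon n|k-k_0|\bigr),
\]
with $C_0$ independent of $\varepsilon$ and $C$. Either hypothesis of~(a) gives
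$n\ge C$ and $c^2e_c\le n^2/C^2$. Also $k\le n+|k-k_0|$. For small
$\varepsilon$ and large $C$, it follows that $|k-k_0|\le n/8$, and so
$n/2\le k\le n$.

\paragraph{Step 3: separate it from the other slices.}
The values of $\tau$ at which a given $k$ is a maximizer form an interval. At
most $n$ such intervals cover $[0,\varepsilon n/c]$, so one has length at least
$\varepsilon/c$. Fix its $k$, and let $\tau$ be its midpoint.

For $k'\ne k$, the advantage of $k$ over $k'$ is affine and nonnegative on
this interval. By~\eqref{eq:decrement}, its slope is at least $\eta/c$ in
absolute value. At the midpoint the advantage is therefore at least
$\varepsilon\eta/(2c^2)$.

\paragraph{Step 4: exclude the remaining reports.}
Let $B\ne B^*$. Condition on the order of the pool and apply
Lemma~\ref{lem:padding}. If $H=0$, then $B$ scores no more than $B^*$ on any
outcome. On the type $(0,w_0)$ its integrated score is at most
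$f_0(|B\cap O|+1)$. This type has a fixed positive coefficient in $G_*$, so
by~\eqref{eq:decrement} the report $B$ loses at least $\eta'/c$, for a
constant $\eta'>0$.

Suppose $H>0$. Given $Z$, neither $x$ nor $y-a$ depends on $a$. Replacing $y$
by $y-RH$ thus amounts to shifting the weights of the sizes. On a type
$(\theta,w)$, the gain of $B$ over $B^*$ is at most
\[
  \frac1c\sum_{a\in\mathbb Z}
  \left|w\!\left(\frac{a+RH}c\right)-w\!\left(\frac ac\right)\right|
  \le\frac{RH}c\int|w'|.
\]
Averaging over the order, $B$ loses at least
$(\eta'\Pr(H=0)-O(\E H))/c$. For a large constant $L$ this is at least
$\eta'/(2c)$.

The combined measure has positive total mass bounded by a constant. After
normalization it isolates $\cB_k$ with gap $\Omega(c^{-2})$. The layout has at
most $(L+2)c$ labels.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:isolation}(b)}

\begin{proof}
Let $h$ be discontinuous at $u_0\in(1,\infty)$, and let $h_+$ be its left
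limit there. Say that $u$ \emph{passes} if $h(u)\ge h_+$. Every $u<u_0$ passes
and every $u>u_0$ fails. Whether or not $u_0$ passes, there is $\beta'>0$ such
that $h(u)\le h_+-\beta'$ for every failing $u$.

Let $a_0$ be the largest integer for which $(a_0+n)/c$ passes. Let $a_1$ be an
integer in the open interval $((c+n-1)u_0,(c+n)u_0)$, which has length
$u_0>1$. Both are $u_0c+O(N)$. For a suitable constant $U$ and large $C$, they
lie in $[c+N,Uc]$. Let $p_0$ be the equal mixture of the padded outcomes with
parameters $(\varnothing,a_0)$ and $(O,a_1)$.

A report in $\cB_k$ has ratios $(a_0+k)/c$ and $a_1/(c+k)$ on these two
outcomes. The first passes exactly when $k\le n$, and the second exactly
when $k\ge n$. Both are $u_0+O(N/c)$, so for large $C$ both scores are at most
$h_++\beta'/8$. The reports in $\cB_n$ have a common expected score of at
least $h_+$.

Let $B\notin\cB_n$. Take $H$ from Lemma~\ref{lem:padding}, or $H=0$ if
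$B=B^*$. On the event $H=0$, the report $B$ scores no more than $B^*$, and it
fails at least one test. This is immediate if $|B\cap O|\ne n$. Otherwise
$B\ne B^*$, and its first ratio is at least $(a_0+n+1)/c$. Choose $L$ so that
$\Pr(H>0)\le\beta'/8$. The expected score of $B$ is then at most
\[
  h_+-\frac{\beta'}2+\frac{\beta'}{16}+\frac{\beta'}8\le h_+-\frac{\beta'}4.
  \qedhere
\]
\end{proof}

\section{Proofs of the finite-difference and exact-calibration theorems}

\subsection{Proof of Theorem~\ref{thm:difference}}\label{app:difference}

We first define the outcomes used to test a slice. Fix a $(c,N)$-layout, a
slice $\cB_k$, and an integer $Q$ with $c+N\le Q\le2c$. For an integer
$0\le x\le c$ and $Z\subseteq O$, let $A(x,Z)$ consist of $x$ core labels, the
set $Z$, and enough pool labels to have size $2Q-c-k$. This size lies in
$[c+N,3c]$, so such a set exists. For $T\cup Y\in\cB_k$,
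\begin{equation}\label{eq:probe}
  S(A(x,Z),T\cup Y)=\varphi\!\left(\frac{x+|Z\cap Y|}Q\right).
\end{equation}

Let $Z$ be uniform on $2^O$, and put $\chi_Y(Z)=(-1)^{|Z\cap Y|}$. These signs
are orthonormal. All reports in $\cB_k$ have the same mean score. For
$k$-subsets $Y,Y'$,
\begin{equation}\label{eq:diagonal}
  \E\bigl[\chi_{Y'}(Z)\,S(A(x,Z),T\cup Y)\bigr]
  =\one\{Y=Y'\}\,\delta_Q^k\varphi(x),
\end{equation}
because a $k$-set $Y'\ne Y$ contains a label on which the score does not
depend. If $\cB_k$ is isolated with gap $g$ on $s$ labels,
Lemma~\ref{lem:correlation} gives
\begin{equation}\label{eq:slice-difference}
  |\delta_Q^k\varphi(x)|
  \le\frac{2\alpha}g+3\bigl(D(s,\alpha)+2\bigr)\binom Nk^{-1/3}.
\end{equation}
If $\delta_Q^k\varphi(x)\ne0$, then~\eqref{eq:diagonal} makes the score
functions linearly independent, so $D(s,0)+2\ge\binom Nk$.

\begin{proof}[Proof of Theorem~\ref{thm:difference}]
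If $\varphi$ is constant on $(0,1)$, it is constant on $[0,1)$ and the
differences in question vanish. Otherwise put $N=mn$ and $c=Q-N$. For large
$C$, Proposition~\ref{prop:isolation}(a) isolates a slice with
$n/2\le k\le n$ and gap at least $2/(CQ^2)$, on at most $CQ$ labels. Moreover,
$\binom Nk\ge(N/k)^k\ge m^{n/2}$. Both assertions therefore hold for
$\delta_Q^k\varphi(x)$, for all $0\le x\le Q-mn$.

The identity
$\delta_Q^{j+1}\varphi(x)=\frac12(\delta_Q^j\varphi(x)-\delta_Q^j\varphi(x+1))$
writes $\delta_Q^n\varphi(x)$ as a convex combination of the numbers
$\pm\delta_Q^k\varphi(x+i)$, $0\le i\le n-k$. For $x\le Q-2mn$, all these
arguments are at most $Q-mn$. The theorem follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

\begin{proof}
Let $P$ be a polynomial of degree $r$. On outcomes of a fixed size,
$P(F(A,B))$ is a polynomial of degree at most $r$ in the incidence vector of
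$A$. Every column of the matrix $(P(F(A,B)))_{A,B}$ is thus in the span of the
functions $\one\{|A|=a,\ I\subseteq A\}$ with $0\le a\le s$ and $|I|\le r$. Its
rank is at most $(s+1)^{r+1}$. This proves the upper bound.

For the converse, assume $\log(D(s,0)+2)=o(s)$. We must show that $\varphi$ is
a polynomial. Take $m=2$, and choose $n=n(Q)=o(Q)$ with $n\ge C\sqrt Q$ and
$2^{n/2}>D(CQ,0)+2$. For large $Q$, Theorem~\ref{thm:difference} gives
$\delta_Q^n\varphi(x)=0$ for $0\le x\le Q-4n$. So $\varphi$ agrees with a
polynomial $P_Q$ of degree less than $n$ at the points $x/Q$,
$0\le x\le Q-3n$.

For large $Q$, the polynomials $P_Q$ and $P_{2Q}$ have degree $o(Q)$ and agree
at $Q/2$ or more points. They are therefore equal. One polynomial $P$ thus
agrees with $\varphi$ at every dyadic rational in $[0,1)$. By monotonicity,
$\varphi=P$ on $[0,1)$.

It remains to exclude $\beta:=\varphi(1)-P(1)\ne0$. In that case $S$ is $\beta$
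times the identity plus a matrix of rank $s^{O(1)}$. If $P$ is constant, the
uniform distribution isolates $\cB=\cY$. Otherwise, apply
Proposition~\ref{prop:isolation}(a) with $N=2n$ and $c$ a large constant
multiple of $n$. It isolates a slice $\cB$ with $|\cB|\ge2^{n/2}$ on $s=O(n)$
labels.

In either case let $A_\omega$ be uniform on $\cB$. By symmetry, all reports in
$\cB$ have the same mean score. Lemma~\ref{lem:correlation} gives
\[
  D(s,0)+2\ge\operatorname{rank}(S_{\cB,\cB})\ge|\cB|-s^{O(1)}=2^{\Omega(s)}
\]
for arbitrarily large $s$, a contradiction.
\end{proof}

\section{Proofs for approximate calibration}

\subsection{Proof of Lemma~\ref{lem:minhash}}\label{app:minhash}

\begin{proof}
Write $P(J)=\sum_{j=0}^rc_jJ^j$ and put $c_\infty=\widetilde\varphi(1)-P(1)$.
Distinct sets have Jaccard score at most $1-1/s$. Hence
\[
  \widehat S(A,B)=P(\Jac(A,B))+c_\infty\one\{A=B\}
\]
is within $\alpha/4$ of $S$ everywhere. The absolute values of the
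coefficients, including $c_\infty$, sum to at most $\Lambda$.

A MinHash sends a nonempty set to its first element in a random order of the
labels, and sends $\varnothing$ to a special symbol. Two sets collide with
probability $\Jac$. Let $H_j$ be a tuple of $j$ independent MinHashes, and
let $H_\infty(A)=A$. Their collision probabilities are $\Jac^j$ and
$\one\{A=B\}$.

Choose $j\in\{0,\ldots,r,\infty\}$ with probability $|c_j|/\Lambda$. Assign
independent uniform signs $\xi$ to the values of $H_j$, and put
\[
  f(A)=\xi(H_j(A)),\qquad f'(B)=\Lambda\sgn(c_j)\,\xi(H_j(B)).
\]
With the remaining probability put $f=f'=0$. Then
$\E[f(A)f'(B)]=\widehat S(A,B)$ and $|f(A)f'(B)|\le\Lambda$.

Stack $d=\lceil70s\Lambda^2/\alpha^2\rceil$ independent copies and divide by
$\sqrt d$, obtaining vectors $\mathbf f(A),\mathbf f'(B)\in\R^d$. By
Hoeffding's inequality, the probability that some inner product differs from
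$\widehat S$ by more than $\alpha/4$ is at most
$2\cdot4^s\exp(-d\alpha^2/(32\Lambda^2))<1$. Fix a realization with
$|\langle\mathbf f(A),\mathbf f'(B)\rangle-S(A,B)|\le\alpha/2$ for all $A,B$.

Let $\psi_A(u)=\|u-\mathbf f(A)\|_2^2$, and let $\widehat B=\pred(u)$ maximize
$\langle u,\mathbf f'(B)\rangle$. The surrogate regret is $\|u-\mu\|_2^2$,
where $\mu=\E_p\mathbf f(A)$. For every report $B$,
\[
  \E_p[S(A,B)-S(A,\widehat B)]
  \le\alpha+\langle\mu-u,\mathbf f'(B)-\mathbf f'(\widehat B)\rangle
  \le\alpha+2\Lambda\|u-\mu\|_2.
\]
This is~\eqref{eq:transfer}. It implies~\eqref{eq:calibrated} because there
are finitely many reports.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:analytic}}\label{app:analytic}

\begin{proof}[Proof that (i) implies (ii)]
We may take $E\ge2$ to be an integer. Put $m=2^{66(E+1)}$ and use
$\alpha=2^{-11n}$ in~\eqref{eq:difference}. Whenever
Theorem~\ref{thm:difference} applies,
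\begin{equation}\label{eq:decay}
  |\delta_Q^n\varphi(x)|\le C_1Q^E2^{-11n}.
\end{equation}
Fix integers $M\ge Cm$ and $1\le i\le M-2m$, and put
\[
  I=\left[\frac{i-1}M,\frac{i+1}M\right],
  \qquad
  \mathbb D=\left\{z\in\mathbb C:\left|z-\frac iM\right|\le\frac2M\right\}.
\]
Let $Q=Mn$, with $n$ ranging over the powers of two from some $n_0$ onward.
Theorem~\ref{thm:difference} applies if $n_0\ge C^2M$.

\paragraph{Step 1: approximation on a grid.}
The $2n+1$ points of $I\cap Q^{-1}\mathbb Z$ are the \emph{nodes of level $n$}.
Let $P_n$ be the polynomial of degree less than $n$ that interpolates
$\varphi$ at the first $n$ nodes. Let $e_0,\ldots,e_{2n}$ be the values of
$\varphi-P_n$ at all the nodes.

The first $n$ of these values vanish. By~\eqref{eq:decay}, the ordinary
forward differences satisfy $|\Delta^ne_l|\le C_1Q^E2^{-10n}$ for
$0\le l\le n$. Summing $n$ times gives
$e_j=\sum_{l=0}^{j-n}\binom{j-l-1}{n-1}\Delta^ne_l$ for $j\ge n$. The
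coefficients sum to $\binom jn\le4^n$. Therefore
\[
  |\varphi-P_n|\le\epsilon_n:=C_1(Mn)^E2^{-8n}
  \qquad\text{at every node of level }n.
\]

\paragraph{Step 2: convergence on a disc.}
Consider a polynomial of degree at most $2n$ that is bounded by one at the
nodes of level $n$. Each point of $\mathbb D$ is within $3n$ grid steps of
each node. Lagrange's formula bounds the polynomial on $\mathbb D$ by
\[
  \sum_{j=0}^{2n}\frac{(3n)^{2n}}{j!\,(2n-j)!}
  =\frac{(6n)^{2n}}{(2n)!}\le(3e)^{2n}\le2^{7n}.
\]
The levels are nested. So on $\mathbb D$ we have
$|P_{2n}-P_n|\le2^{7n}(\epsilon_n+\epsilon_{2n})$ and
$|P_{n_0}|\le2^{7n_0}(1+\epsilon_{n_0})$. Hence $P_n$ converges uniformly on
$\mathbb D$. The limit is holomorphic in the interior and is bounded by
\begin{equation}\label{eq:disc-bound}
  2^{7n_0}+C_2M^E,
\end{equation}
where $C_2$ does not depend on $M$, $i$ or $n_0$.

The limit equals $\varphi$ on a dense subset of $I$ that contains both
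endpoints. By monotonicity, it equals $\varphi$ on $I$. Varying $i$ and $M$
shows that $\varphi$ is analytic on $[0,1)$.

\paragraph{Step 3: growth at $1$.}
The second hypothesis of Theorem~\ref{thm:difference} is now available. We may
therefore repeat Steps~1 and~2 with $n_0$ independent of $M$. The
bound~\eqref{eq:disc-bound} becomes $C_3M^E$.

Given $t\in[0,1)$, take $M=\lceil Cm/(1-t)\rceil$. Then $t\le1-2m/M$, so $t$
lies in one of the intervals $I$. The corresponding $\mathbb D$ contains the
disc of radius $1/M$ about $t$. Cauchy's estimate gives
$|\varphi^{(k)}(t)|\le C_3\,k!\,M^{k+E}$, which implies~\eqref{eq:tempered}.
\end{proof}

\begin{proof}[Proof that (ii) implies (i)]
We construct the polynomial required by Lemma~\ref{lem:minhash}.

\paragraph{Step 1: a half-strip.}
By~\eqref{eq:tempered}, the Taylor series at $t_0\in[0,1)$ extends $\varphi$
to the disc $|t-t_0|\le(1-t_0)/(4K)$, and is bounded there by
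$2(K/(1-t_0))^K$. For $z\ge0$ put
\[
  \Psi(z)=\widetilde\varphi(1-e^{-z})=\varphi(t(z)),
  \qquad t(z)=1-\frac1{2e^z-1}.
\]
For real $z_0\ge0$ and complex $z$ near $z_0$, we have
$|t(z)-t(z_0)|=O(|z-z_0|)(1-t(z_0))$, uniformly in $z_0$. So $\Psi$ extends
to discs of a fixed radius about all $z_0\ge0$, and the extensions agree on
overlaps. There is thus a constant $\theta>0$ such that $\Psi$ is holomorphic
near the rectangle
\[
  \mathcal R=\{z:-\theta\le\operatorname{Re}z\le\log s+\theta,\
  |\operatorname{Im}z|\le\theta\}
\]
and is $O(s^K)$ on it.

\paragraph{Step 2: an entire approximant.}
On the right, left, top and bottom sides of $\mathcal R$, set
$\omega=1,-1,-\mathrm i,\mathrm i$, respectively. For $\zeta\in\partial\mathcal R$
and $z\in[0,\log s]$, we have
$\operatorname{Re}(\omega(\zeta-z))\ge\theta$, and hence
$1/(\zeta-z)=\omega\int_0^\infty e^{-y\omega(\zeta-z)}\,dy$. Define the entire
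function
\[
  \Psi_b(z)=\frac1{2\pi\mathrm i}\oint_{\partial\mathcal R}
  \Psi(\zeta)\,\omega\int_0^be^{-y\omega(\zeta-z)}\,dy\,d\zeta.
\]
By Cauchy's formula, $|\Psi_b-\Psi|=O(s^{K+1}e^{-\theta b})$ on $[0,\log s]$.
Choose $b=O(\log(s/\alpha))$ so that this error is at most $\alpha/8$.

If $z$ is within distance $2$ of $[0,\log s]$, then
$\operatorname{Re}(\omega(\zeta-z))\ge-2$. For such $z$ we get
$|\Psi_b(z)|\le\Gamma$, where
\[
  1\le\Gamma=O(s^{K+1}e^{2b})\le(s/\alpha)^{O(1)}.
\]

\paragraph{Step 3: its Taylor polynomial.}
Put $\rho=1-1/(2s)$. For complex $|J|\le\rho$, the number $z=-\log(1-J)$ has
real part in $[-\log2,\log(2s)]$ and imaginary part in $[-\pi/2,\pi/2]$. It is
within distance $2$ of $[0,\log s]$. Consequently
\[
  \Psi_b(-\log(1-J))=\sum_{j\ge0}c_jJ^j,
  \qquad|c_j|\le\Gamma\rho^{-j}.
\]
Let $r=\lceil2s\log(16s\Gamma/\alpha)\rceil$ and
$P(J)=\sum_{j\le r}(\operatorname{Re}c_j)J^j$. Since $1-1/s\le\rho^2$, the
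omitted tail is at most $2s\Gamma\rho^r\le\alpha/8$ on $[0,1-1/s]$. So
$|P-\widetilde\varphi|\le\alpha/4$ there. Finally,
\[
  \|P\|_1\le(r+1)\Gamma e^{r/s}\le(s/\alpha)^{O(1)}.
\]
Lemma~\ref{lem:minhash} gives~(i) and the stated bound on $\Lambda$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:recall}}\label{app:recall}

\begin{proof}
By Jackson's theorem \citep{devore1993}, a Lipschitz function on $[0,1]$ is
within $O(1/r)$ of a polynomial of degree $r$. So $(2J-1)_+$ is within
$\alpha/4$ of a polynomial $P$ of degree $r=O(1/\alpha)$. Lagrange
interpolation at equally spaced points of $[0,1]$ bounds $P$ by $2^{O(r)}$ on
the unit circle. Hence $\|P\|_1\le2^{O(r)}$, and Lemma~\ref{lem:minhash} gives
the upper bound.

The profile is $\varphi(t)=((3t-2)/(2-t))_+$. Its derivative jumps by $9/4$ at
$t=2/3$, and $0\le\varphi''\le8$ elsewhere. Take $m=2$, $Q=12Cn$ and
$x=2Q/3-\lfloor n/2\rfloor$, with $n$ large. We have
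\[
  \delta_Q^n\varphi(x)
  =2^{-n}\sum_{j=0}^{n-2}(-1)^j\binom{n-2}j\,4\delta_Q^2\varphi(x+j).
\]
The second difference $4\delta_Q^2\varphi(x+j)$ centered at $2/3$ is at least
$9/(4Q)$, and it carries the largest binomial coefficient. The other second
differences are nonnegative and total at most $8n/Q^2\le1/Q$. Thus
$|\delta_Q^n\varphi(x)|=\Omega(n^{-3/2})$.

By~\eqref{eq:difference}, $D(CQ,\alpha)\ge2^{\Omega(n)}$ whenever $\alpha$ is
at most a small constant times $n^{-7/2}$. Choosing
$n=\Theta(\alpha^{-2/7})$ proves the lower bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:continuous}}\label{app:continuous}

\begin{proof}
Suppose $\varphi$ is continuous on $[0,1)$. The restriction of
$\widetilde\varphi$ to $[0,1)$ is bounded and monotone, so it extends
continuously to $[0,1]$. The Weierstrass theorem provides a polynomial for
Lemma~\ref{lem:minhash} that does not depend on $s$. This gives
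$D(s,\alpha)\le C_\alpha s$.

Otherwise $\varphi$ has a jump at some $t_0\in(0,1)$. Let
$\varphi_-<\varphi_+$ be its one-sided limits there, and put
$\beta=\varphi_+-\varphi_-$ and $\varepsilon=\beta/24$.

\paragraph{Step 1: place the grid at the jump.}
Given $1\le k\le N$, put $c=C_1N$ for a large integer constant $C_1$. By
Proposition~\ref{prop:isolation}(b), the slice $\cB_k$ is isolated with a
constant gap $g$ on $O(N)$ labels. Since $0<t_0<1$, we can choose
$Q\in\{c+N,c+N+1\}$ with $t_0Q\notin\mathbb Z$. Put $x_*=\lfloor t_0Q\rfloor$.
For large $C_1$, every integer $y$ with $|y-x_*|\le2N+1$ lies in $[0,c]$ and
satisfies
\begin{equation}\label{eq:two-levels}
  |\varphi(y/Q)-\varphi_-|\le\varepsilon\quad\text{if }y\le x_*,
  \qquad
  |\varphi(y/Q)-\varphi_+|\le\varepsilon\quad\text{if }y>x_*.
\end{equation}

\paragraph{Step 2: the exponential bound.}
Take $N=2k$ and $x=x_*-\lfloor k/2\rfloor$. Then
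\[
  \delta_Q^k\varphi(x)=-2^{-k}\sum_{j=0}^{k-1}(-1)^j\binom{k-1}j
  \left[\varphi\!\left(\frac{x+j+1}Q\right)-\varphi\!\left(\frac{x+j}Q\right)\right].
\]
The increment at $j=\lfloor k/2\rfloor$ is at least $\beta$ and carries the
largest binomial coefficient. The other increments are nonnegative and total
at most $2\varepsilon$. So $|\delta_Q^k\varphi(x)|=\Omega(k^{-1/2})$.

Since $\binom{2k}k\ge2^k$, inequality~\eqref{eq:slice-difference} forces
dimension $2^{\Omega(k)}$ when $\alpha$ is at most a small constant times
$k^{-1/2}$. The layout has $O(k)$ labels. Monotonicity of $D$ in $s$ gives
the second bound in~\eqref{eq:jump}.

\paragraph{Step 3: a polynomial that often has the sign of parity.}
For the first bound, let $n$ be large, and define
\[
  R(j)=\pm\prod_{i\in\mathbb Z:\ |i-n/2|\le\sqrt n}(2j-2i-1).
\]
This polynomial has degree $r\le2\sqrt n+1$ and takes odd values at the
integers. Choose the overall sign so that $\sgn R(j)=(-1)^j$ for all integers
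$j$ with $|j-n/2|\le\sqrt n$. If $X$ is binomial with parameters $(n,1/2)$,
Chebyshev's inequality puts it in this range with probability at least
$3/4$. Hence
\begin{equation}\label{eq:parity}
  \E[(-1)^X\sgn R(X)]\ge\tfrac12.
\end{equation}
Newton's formula gives $R(j)=\sum_{i=0}^rw_i\binom ji$. The coefficients
$w_i=\Delta^iR(0)$ are integers with $|w_i|\le(4n+2)^r$.

\paragraph{Step 4: encode the polynomial as an overlap.}
Take the optional labels to be
\[
  O=\{(L,l):L\subseteq[n^2],\ |L|\le r,\ 1\le l\le|w_{|L|}|\}.
\]
Then $N=|O|\le(n^2+1)^r(4n+2)^r=e^{O(\sqrt n\log n)}$. For an $n$-subset
$I\subseteq[n^2]$ and any $\Xi\subseteq[n^2]$, put
\begin{align*}
  Y_I&=\{(L,l)\in O:L\subseteq I\},\\
  Z_\Xi&=\{(L,l)\in O:w_{|L|}>0,\ L\subseteq\Xi\}
    \cup\{(L,l)\in O:w_{|L|}<0,\ L\not\subseteq\Xi\}.
\end{align*}
All the sets $Y_I$ have the same size $k=\sum_i|w_i|\binom ni\ge1$. Counting
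by the size of $L$ gives
\begin{equation}\label{eq:lift}
  |Z_\Xi\cap Y_I|=R(|\Xi\cap I|)+k_-,
  \qquad k_-=\sum_{i:\,w_i<0}|w_i|\binom ni\le k.
\end{equation}
Apply Step~1 with these values of $k$ and $N$.

\paragraph{Step 5: balance the slice.}
Let $\omega=(\sigma,\Xi)$ be uniform on $\{-1,1\}\times2^{[n^2]}$. Using the
outcomes in~\eqref{eq:probe}, set
\[
  A_\omega=
  \begin{cases}
    A(x_*-k_-,\ Z_\Xi),&\sigma=1,\\
    A(x_*+1-k+k_-,\ O\setminus Z_\Xi),&\sigma=-1.
  \end{cases}
\]
For any $k$-subset $Y\subseteq O$, let $\zeta_Y(\Xi)=1$ if
$|Z_\Xi\cap Y|>k_-$, and $\zeta_Y(\Xi)=-1$ otherwise. The numerator
in~\eqref{eq:probe} exceeds $x_*$ exactly when $\sigma\zeta_Y(\Xi)=1$.
By~\eqref{eq:two-levels},
\[
  \left|S(A_\omega,T\cup Y)-\frac{\varphi_++\varphi_-}2
    -\frac\beta2\,\sigma\zeta_Y(\Xi)\right|\le\varepsilon.
\]
Averaging over $\sigma$ shows that the mean scores of all reports in $\cB_k$
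differ by at most $2\varepsilon$. This includes the reports that are not of
the form $T\cup Y_I$.

The functions $\chi_I(\sigma,\Xi)=\sigma(-1)^{|\Xi\cap I|}$ are orthonormal
and have mean zero. There are $\binom{n^2}n\ge n^n$ of them.
By~\eqref{eq:lift}, $\zeta_{Y_I}(\Xi)=\sgn R(|\Xi\cap I|)$.
Hence~\eqref{eq:parity} gives
\[
  \E[\chi_I(\omega)S(A_\omega,T\cup Y_I)]\ge\beta/4-\varepsilon.
\]
Let $s$ be at least the number of labels in the layout.
Lemma~\ref{lem:correlation} yields
\[
  \frac\beta8=\frac\beta4-3\varepsilon
  \le\frac{2\alpha}g+3\bigl(D(s,\alpha)+2\bigr)n^{-n/3}.
\]
At the constant floor $\alpha=g\beta/32$, this gives
$D(s,\alpha)+2\ge\beta n^{n/3}/48$.

The layout has $e^{O(\sqrt n\log n)}$ labels. For every large $s$ we may
therefore take $n=\Theta((\log s/\log\log s)^2)$. Then
$n\log n=\Theta(\log^2s/\log\log s)$, which proves the first bound
in~\eqref{eq:jump}.
\end{proof}

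\end{document}
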